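# The Efficiency Bound for Conditional Quantile Treatment Effects and the Role of the Propensity Score in Attaining It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Guo and Zhu ranked four inverse probability weighted estimators of the quantile treatment effect given a strict subset of the covariates. They conjectured that the best of the four, which uses a nonparametric propensity score, is efficient in some sense. We find the exact local minimax risk, for every bounded Lipschitz bowl-shaped loss, when the outcome and covariate distributions are smooth of order $\gamma$ in the $l$ given covariates. The efficient variance is a power mean of order $\gamma/(\gamma+l)$ of the quantities whose arithmetic mean is the usual influence function variance. It is strictly smaller outside an explicit exceptional case, and the ratio is unbounded. The bound is attained under known, parametric, semiparametric and nonparametric propensity scores by letting the bandwidth depend on the treatment arm and on the remaining covariates.

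## 1 Introduction

For the unconditional quantile treatment effect, Firpo (2007) derived the semiparametric efficiency bound and attained it by weighting with a nonparametrically estimated propensity score. The conditional quantile treatment effect (CQTE) given a subvector $X_1$ of the confounders $X$ is not pathwise differentiable, so this theory does not apply to it.

Building on Abrevaya, Hsu and Lieli (2015), Zhou, Guo and Zhu (2020; ZGZ hereafter) studied kernel estimators of the CQTE that use the true, a parametric, a semiparametric or a nonparametric propensity score. With $\preceq$ and $\cong$ comparing asymptotic variances, their main result is
$$NCQTE\preceq SCQTE\preceq PCQTE\cong OCQTE .$$
They left the efficiency bound open and conjectured, in their Remark 2.1, that $NCQTE$ attains it.

Doubly robust and debiased methods have weakened the requirements on nuisance estimators for conditional effects. See Lee, Okui and Whang (2017), Ye, Guo and Zhu (2020), Fan et al. (2022), Kennedy (2023), Kallus and Oprescu (2023), and Chernozhukov, Newey and Syrgkanis (2024). Their benchmark is an oracle that smooths the true influence function over the given covariates. For the CQTE, that oracle has the variance of $NCQTE$. Li, Zhou and Zhu (2020) obtain smaller variances for average effects by imposing structure on the outcome regression. The minimax results of Kennedy et al. (2024) and Hou and Li (2026) concern rates for average effects given all of $X$. To our knowledge, no exact bound is available for the problem of ZGZ.

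We derive such a bound and construct a new estimator, $ECQTE$. The findings are as follows.

1. With no increase in worst-case bias, $ECQTE\preceq NCQTE$. The inequality is strict outside an explicit exceptional case, and the variance ratio can be arbitrarily large.
2. This holds under each of the four propensity score structures, whether or not $X_1$ is among the arguments of the score.
3. The variance of $ECQTE$ is the efficiency bound. The local minimax risk over all estimators equals that of a Gaussian white noise problem with this variance. In this sense $NCQTE$ is not efficient.
4. When the covariate density is smoother than the effect, the variance of $NCQTE$ can also be reduced while leaving its actual asymptotic bias unchanged.

Several tools are borrowed. The smoothness classes are those of Sacks and Ylvisaker (1978) and Fan (1993). Comparison with white noise and rescaling come from Donoho and Liu (1991) and Donoho and Low (1992). Armstrong and Kolesár (2020) study variance-dependent bandwidths on the two sides of a regression discontinuity, and our bandwidth rule is a continuum version of that idea. Finding 4 is related to the behaviour of partial means (Newey, 1994). We also use cross-fitting (Chernozhukov et al., 2018) and Hunt–Stein averaging.

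Section 2 gives the estimator and the results. Section 3 evaluates the gain in two examples, and Section 4 concludes. Proofs are in the Supplement.

## 2 Estimation procedure and asymptotic efficiency

### 2.1 Definitions and assumptions

We observe $n$ independent copies of $Z=(X,D,Y)$, where $Y=DY(1)+(1-D)Y(0)$. Write $X=(V,W)$, with $V=X_1\in[-1,1]^l$, $W\in[0,1]^{k-l}$ and $1\le l<k$. Put $D_1=D$, $D_0=1-D$, $p_1(x)=p(x)=P(D=1\mid X=x)$ and $p_0=1-p$. Let $\varphi$ be the density of $X$, and let $F_j(y\mid x)=P(Y(j)\le y\mid X=x)$.

Fix $\tau\in(0,1)$ and take the point of interest to be $V=0$. The $\tau$th conditional quantile $q_j$ of $Y(j)$ at this point is the root of
$$\Psi_j(y)=\int\varphi(0,w)\{F_j(y\mid 0,w)-\tau\}\,dw .$$
The CQTE is $\Delta=q_1-q_0$.

Fix a smoothness order $\gamma>0$ and radii $L_0,L_1>0$ and $L_2\ge0$. We also use auxiliary constants $C_0>2$ and $0<a<\min(\gamma,1)$, which will not enter the bound. Let $U\subset\mathbb R^l$ be the cube centred at $0$ with volume $1/(2C_0)$. We write $g\in\mathcal T(\gamma,L)$ if
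$$|g(v,w)-T(v,w)|\le L|v|^\gamma\qquad\text{for all }v\in U\text{ and all }w,$$
where $T(\cdot,w)$ is a polynomial of degree less than $\gamma$ whose coefficients have $a$-Hölder norm at most $C_0$ in $w$.

- **Assumption 1** (ignorability and design). $(Y(0),Y(1))\perp D\mid X$. Moreover $p_j\ge1/C_0$, the $a$-Hölder norm of $p$ is at most $C_0$, and $1/C_0\le\varphi\le C_0$.
- **Assumption 2** (outcome density). For $v\in U$ and $y,y'$ within $1/C_0$ of $q_j$, the distribution $F_j$ has a density $f_j(y\mid v,w)\in[1/C_0,C_0]$, and
$$|f_j(y\mid v,w)-f_j(y'\mid0,w)|\le C_0(|y-y'|+|v|)^a .$$
- **Assumption 3** (smoothness in $V$). $F_j(y\mid\cdot)\in\mathcal T(\gamma,L_j)$ for every $y$ and $j=0,1$. If $L_2>0$, then $\varphi\in\mathcal T(\gamma,L_2)$. The value $L_2=0$ stands for a smoother covariate density: $\varphi\in\mathcal T(s,C_0)$ for a fixed $s>\gamma$.

These assumptions ask for only an arbitrarily small amount of smoothness in $W$.

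Define
$$\lambda_j=\Psi_j'(q_j),\qquad G_j(w)=F_j(q_j\mid0,w),\qquad m(w)=\frac{G_1(w)-\tau}{\lambda_1}-\frac{G_0(w)-\tau}{\lambda_0}.$$
Three components of the distribution determine $\Delta$: the two outcome laws, indexed by $c=0,1$, and the covariate law, indexed by $c=2$. Each has a variance density $\nu_c$ and a bias density $\beta_c$:
$$
\begin{aligned}
\nu_j(w)&=\frac{\varphi(0,w)G_j(w)\{1-G_j(w)\}}{p_j(0,w)\lambda_j^2},&\beta_j(w)&=\frac{L_j\varphi(0,w)}{\lambda_j}\quad(j=0,1),\\
\nu_2(w)&=\varphi(0,w)m(w)^2,&\beta_2(w)&=L_2|m(w)|.
\end{aligned}
$$
Put $\Lambda=\sum_c\int\beta_c$ and $\theta=\gamma/(\gamma+l)$, and let
$$
\mathcal V_N=\sum_{c=0}^2\int\nu_c\,dw,\qquad
\mathcal V_E=\Big\{\sum_{c=0}^2\int(\beta_c/\Lambda)^{1-\theta}\nu_c^{\theta}\,dw\Big\}^{1/\theta}.\tag{1}
$$
Under the probability weights $\beta_c/\Lambda$, these are the arithmetic mean and the power mean of order $\theta$ of $\Lambda\nu_c/\beta_c$, apart from the term $\int\nu_2$ that drops out of $\mathcal V_E$ when $L_2=0$.

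In the notation of ZGZ, $\mathcal V_N=\sigma^{*2}_{ncqte}(x_{10})/f(x_{10})$. Write $K_t(v)=t^{-l}K(v/t)$, and let $\mathbb P_n$ be the empirical measure. After centring, the representation of $NCQTE$ in their Theorem 2.3 reads
$$\hat\Delta^N-\Delta-b_n=-(\mathbb P_n-P)\big[K_h(V)\{\eta_1(Z)-\eta_0(Z)+m(W)\}\big]+o_p\{(nh^l)^{-1/2}\}.\tag{2}$$
Here $b_n$ is a nonrandom bias and
$$\eta_j(Z)=\frac{D_j\{\mathbb I(Y\le q_j)-F_j(q_j\mid X)\}}{p_j(X)\lambda_j}.$$
Thus $NCQTE$ has asymptotic variance $\|K\|_2^2\,\mathcal V_N/(nh^l)$.

### 2.2 Estimators of $p(X)$ and other preliminary estimators

Let $\mathcal P$ be a class of laws satisfying Assumptions 1–3. Stochastic orders in Sections 2.2–2.4 are uniform over $\mathcal P$.

- **Assumption 4** (propensity score estimator). There is an estimator $\hat p$ with $\|\hat p-p\|_\infty=O_p(n^{-b})$ for some $b>0$. For $j=0,1$ and all nonrandom functions $\xi_n$,
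$$\int\xi_n\,(p_j/\hat p_j-1)\,dP_X=O_p\big(n^{-1/2}\|\xi_n\|_{L^2(P_X)}\big).$$

**Proposition 2.1.** *Assumption 4 holds in each of the following cases, provided the stated conditions are uniform over $\mathcal P$.*

1. *The score $p$ is known.*
2. *The score is parametric and has an estimator with $\|\hat p-p\|_\infty=O_p(n^{-1/2})$.*
3. *The score is $p(x)=\pi(\alpha^\top x)$, where $\alpha$ is $k\times d$ and $\pi$ lies in a Hölder ball of order $s'>d$. The index $\alpha^\top X$ is supported on a given box, on which its density is bounded away from zero and infinity. The matrix $\alpha$ is known or has a root-$n$ consistent estimator.*

Case 3 is the semiparametric structure. With $\alpha$ the identity matrix, it is the nonparametric structure.

Let $T_j(v,w)$ denote the polynomial that Assumption 3 attaches to $F_j(q_j\mid\cdot)$.

**Lemma 2.1.** *Under Assumptions 1–4, the quantities $\varphi(0,\cdot)$, $\lambda_j$ and the coefficients of $T_j$ can be estimated with error $O_p(n^{-b'})$, uniformly in $w$, for some $b'>0$. There are also estimators $\tilde q_j=q_j+O_p(n^{-\gamma/(2\gamma+l)})$.*

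### 2.3 Estimation of $\Delta$

Suppose that component $c$ is smoothed at $W=w$ with bandwidth $hr_c(w)$. Its contribution to the worst-case bias is then proportional to $\beta_cr_c^\gamma$, and its contribution to the variance to $\nu_cr_c^{-l}$. The estimators of ZGZ have $r_c\equiv1$. We take
$$r_c(w)=\Big\{\frac{\Lambda\,\nu_c(w)}{\mathcal V_E\,\beta_c(w)}\Big\}^{1/(\gamma+l)}.\tag{3}$$
Here $\nu_2/\beta_2$ means $\varphi(0,w)|m(w)|/L_2$, and $c=2$ is omitted if $L_2=0$. Units that were unlikely to receive their observed treatment therefore get wider windows. Substitution in (1) gives
$$\sum_c\int\beta_cr_c^\gamma=\Lambda,\qquad\sum_c\int\nu_cr_c^{-l}=\mathcal V_E,\qquad\sum_c\int\frac{\beta_c^2}{\nu_c}r_c^{2\gamma+l}=\frac{\Lambda^2}{\mathcal V_E},\tag{4}$$
where the integrands are zero wherever $\nu_c=0$. Put $r_{cn}=\max(r_c,1/\log n)$.

Call a kernel $K$ *admissible* if it is bounded, has compact support, and integrates to zero against every nonconstant monomial of degree less than $\gamma$. We allow any value of $\int K$.

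Split the sample into halves. From one part of the first half, compute the estimators of Lemma 2.1 and plug-in estimators $\hat r_{cn}$. From a disjoint part, compute $\hat p$. Put $\hat h_c(w)=\hat h\,\hat r_{cn}(w)$, where $\hat h$ is either $h$ or an estimator from the first part with $\hat h/h\to_p1$. Let
$$\hat m(w)=\sum_{j=0}^1(2j-1)\{\hat T_j(0,w)-\tau\}/\hat\lambda_j .$$
With $\mathbb P'$ the average over the second half, form
$$
(\tilde q_1-\tilde q_0)\int K-\mathbb P'\Big[\sum_{j=0}^1(2j-1)K_{\hat h_j(W)}(V)\frac{D_j\{\mathbb I(Y\le\tilde q_j)-\hat T_j(X)\}}{\hat p_j(X)\hat\lambda_j}+K_{\hat h_2(W)}(V)\,\hat m(W)\Big].\tag{5}
$$

If $L_2=0$, replace $K_{\hat h_2(W)}$ by $(\int K)K^\dagger_t$ with $t=n^{-1/(2s+l)}$. Here $K^\dagger$ has integral one and is admissible with $s$ in place of $\gamma$.

Finally, exchange the halves and average the two values of (5). Denote the result by $\hat\Delta(K)$. When $\int K=1$, we call it $ECQTE$.

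### 2.4 Asymptotic properties of ECQTE

Define
$$\psi_n(Z;K)=\sum_{j=0}^1(2j-1)K_{hr_{jn}(W)}(V)\,\eta_j(Z)+K_{hr_{2n}(W)}(V)\,m(W),$$
omitting the last term if $L_2=0$.

**Theorem 2.1.** *Let Assumptions 1–4 hold, and let $h=O(n^{-1/(2\gamma+l)})$ with $nh^l\ge n^\epsilon$ for some $\epsilon>0$. There are nonrandom functions $g_n$ with $|g_n(u)|\le|u|^\gamma$ such that, for every admissible $K$,*
$$\hat\Delta(K)-\Delta\int K-\Lambda h^\gamma\int Kg_n=-(\mathbb P_n-P)\psi_n(\cdot\,;K)+o_p\{(nh^l)^{-1/2}\}.\tag{6}$$
*For finitely many kernels, the left sides multiplied by $(nh^l/\mathcal V_E)^{1/2}$ converge jointly to centred normal variables with covariances $\int KK'$. In particular, when $\int K=1$,*
$$\sqrt{nh^l/\mathcal V_E}\;\{\hat\Delta(K)-\Delta-B_n\}\stackrel{\mathcal D}{\longrightarrow}N(0,\|K\|_2^2),\qquad|B_n|\le\Lambda h^\gamma\int|K(u)||u|^\gamma du .$$

**Corollary 2.1.** *We have $\mathcal V_E\le\mathcal V_N$. Equality holds if and only if $m\equiv0$ and*
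$$\frac{G_j(w)\{1-G_j(w)\}}{p_j(0,w)\lambda_jL_j}$$
*depends on neither $j$ nor $w$. Whenever the ranking of ZGZ applies, it therefore extends to*
$$ECQTE\preceq NCQTE\preceq SCQTE\preceq PCQTE\cong OCQTE .$$

**Remark 2.1.** The gain does not come from accepting a larger worst-case bias. At rate-optimal bandwidths, the worst-case bias of $NCQTE$ is asymptotically at least the bound on $|B_n|$; see Section S.2.7.

### 2.5 The efficiency bound

Let $\mathcal G$ consist of the measurable functions $g$ on $\mathbb R^l$ that satisfy $|g(u)-Q(u)|\le|u|^\gamma$ for some polynomial $Q$ of degree less than $\gamma$. In the unit white noise model one observes
$$\mathbb Y(K)=\int Kg+\zeta(K)$$
for all bounded, compactly supported $K$. Here $\zeta$ is a centred Gaussian process with covariances $\int KK'$.

Let $\ell(t)\ge0$ be a bounded, Lipschitz, nondecreasing function of $|t|$, and put
$$\mathcal R(\ell)=\inf_{\delta}\sup_{g\in\mathcal G}E_g\,\ell\{\delta-g(0)\}.$$
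Estimators may be randomized throughout. The number $\mathcal R(\ell)$ depends only on $\ell$, $\gamma$ and $l$. Define
$$h_n(P)=\Big(\frac{\mathcal V_E}{n\Lambda^2}\Big)^{1/(2\gamma+l)},\qquad\rho_n(P)=\Lambda h_n^\gamma=\Lambda^{l/(2\gamma+l)}\Big(\frac{\mathcal V_E}{n}\Big)^{\gamma/(2\gamma+l)}.$$

For a law $P_0$ satisfying Assumptions 1–3, let $\mathcal N(P_0,\epsilon)$ be the set of laws that

- satisfy Assumptions 1–3 with the same $\gamma$ and $L_c$, and with auxiliary constant $3C_0$;
- have the same propensity score as $P_0$;
- have $\varphi(0,\cdot)$ and $F_j(\cdot\mid0,\cdot)$ uniformly within $\epsilon$ of those of $P_0$.

**Theorem 2.2.**

*(1) Under Assumptions 1–4, there is an estimator $\hat\Delta^*$ such that*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}E_P\,\ell\Big(\frac{\hat\Delta^*-\Delta(P)}{\rho_n(P)}\Big)\le\mathcal R(\ell).$$

*(2) For every $P_0$ satisfying Assumptions 1–3 and every $\epsilon>0$,*
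$$\lim_{n\to\infty}\ \inf_{\hat\Delta}\ \sup_{P\in\mathcal N(P_0,\epsilon)}E_P\,\ell\Big(\frac{\hat\Delta-\Delta(P)}{\rho_n(P)}\Big)=\mathcal R(\ell).$$
*The infimum is over all estimators, including those that use the true propensity score.*

Estimating the CQTE is therefore exactly as hard, asymptotically, as estimating the value at $0$ of a function in $\Lambda\mathcal G$ observed in white noise of variance $\mathcal V_E/n$. The estimator $\hat\Delta^*$ applies a minimax white noise rule to statistics $\hat\Delta(K)$.

**Corollary 2.2.** *Let $P_0$ satisfy Assumptions 1–3, with $\varphi$ and $F_j$ constant in $v\in U$. Suppose that $\hat\Delta^N$ satisfies (2) at $P_0$ with $b_n=0$, with $K$ bounded and compactly supported, and with $h$ proportional to $n^{-1/(2\gamma+l)}$. Let $\rho_n^N$ be $\rho_n(P_0)$ with $\mathcal V_N$ in place of $\mathcal V_E$. Then*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal N(P_0,\epsilon)}E_P\,\ell\Big(\frac{\hat\Delta^N-\Delta(P)}{\rho^N_n}\Big)\ge\mathcal R(\ell).$$

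So $NCQTE$, and every doubly robust estimator with expansion (2), needs at least $\mathcal V_N/\mathcal V_E$ times as many observations as $\hat\Delta^*$ for the same guarantee. Constancy in $v$ does not restrict the values in (1), which depend only on the law at $V=0$.

**Remark 2.2.** The bound is the same under all four structures of the propensity score. The values of the score determine the bandwidths as well as the weights. Setting $l=0$ formally in (1) gives $\theta=1$ and the form of Firpo's bound, so the gap is specific to conditional effects.

### 2.6 A variance reduction with unchanged bias

The next result concerns a fixed distribution and uses no smoothness radii.

**Theorem 2.3.** *Let Assumption 1 hold, and let $F_j(q_j\mid v,w)$ be continuous at $v=0$. Suppose that $\hat\Delta^N$ satisfies (2) with $K$ bounded and compactly supported. Suppose also that $\varphi(v,w)$ equals a polynomial in $v$ of degree less than $s$ up to $O(|v|^s)$, uniformly in $w$, and that $nh^l\to\infty$ and $nh^{2s+l}\to0$.*

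*Choose $H$ with $H/h\to\infty$ and $nh^lH^{2s}\to0$. Let $\hat m$ be cross-fitted, with $\int(\hat m-m)^2\to_p0$, and put*
$$\hat\Delta^C=\hat\Delta^N+\mathbb P_n\big[(K_h-K_h*K_H^\dagger)(V)\,\hat m(W)\big].$$
*Then, with the same $b_n$ as in (2),*
$$\sqrt{nh^l}\,(\hat\Delta^C-\Delta-b_n)\stackrel{\mathcal D}{\longrightarrow}N\Big(0,\ \|K\|_2^2\Big\{\mathcal V_N-\int\nu_2\Big\}\Big).$$

The conditions on $\varphi$ and $h$ follow from Assumptions 5 and 7 of ZGZ whenever their density smoothness $s$ exceeds their quantile smoothness $s_1$. In that case the whole term $(m_{1,\tau}-m_{0,\tau})^2$ can be removed from the variance in their Corollary 2.1.

## 3 Two examples

Take $l=1$, $\gamma=2$, $L_0=L_1$ and $\lambda_0=\lambda_1$.

*A variable propensity score.* Suppose that $G_0=G_1\equiv\tau$. Then
$$\frac{\mathcal V_N}{\mathcal V_E}=\frac{M_1}{M_{2/3}},\qquad M_t=\Big[\tfrac12E\{p^{-t}+(1-p)^{-t}\mid V=0\}\Big]^{1/t}.$$
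If $p(0,W)$ is uniform on $[c,1-c]$ given $V=0$, then
$$M_1=\frac{\log\{(1-c)/c\}}{1-2c},\qquad M_{2/3}=\Big[\frac{3\{(1-c)^{1/3}-c^{1/3}\}}{1-2c}\Big]^{3/2}.$$
The ratio is about $1.27$ at $c=0.01$. As $c\to0$, $M_1\to\infty$ while $M_{2/3}\to3^{3/2}$, so the ratio is unbounded.

*A balanced experiment.* Let $p\equiv1/2$, $\tau=1/2$, $L_2=0$ and $G_0=1-G_1$. Then
$$\mathcal V_N/\mathcal V_E\ge\big[1-4\operatorname{Var}\{G_1(W)\mid V=0\}\big]^{-1}.$$
The right side is about $1.37$ when $G_1(W)$ is conditionally uniform on $[0.05,0.95]$.

## 4 Conclusion

Under Assumptions 1–4, the efficient variance for the CQTE is $\mathcal V_E$. Smoothing the influence function with one bandwidth is efficient only in the exceptional case of Corollary 2.1.

Like other exact nonparametric bounds, this one is relative to a smoothness class. Our class restricts the outcome and covariate laws, and we do not claim the same bound when only the effect curve is restricted. Rule (3) uses $\gamma$ and the ratios of the radii. It is free of the radii when $L_0=L_1$ and $L_2=0$. The results concern one quantile level and one covariate value, and simultaneous efficiency over the quantile sheet remains open.

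## Supplement

### S.1 Notation

Put $\varepsilon_n=(nh^l)^{-1/2}$. Let $T_2$ be the polynomial attached to $\varphi$ in Assumption 3. For $v\in U$, define
$$R_j(v,w)=F_j(q_j\mid v,w)-T_j(v,w)\quad(j=0,1),\qquad R_2=\varphi-T_2 ,$$
and set these remainders to zero for $v\notin U$.

By Assumptions 1 and 2, the quantities $\lambda_j$, $G_j(1-G_j)$, $\Lambda$, $\mathcal V_E$, $r_0$ and $r_1$ are bounded away from zero and infinity, and $r_2$ is bounded. To obtain uniformity over $\mathcal P$, we argue along an arbitrary sequence of laws in $\mathcal P$.

### S.2 Proofs

#### S.2.1 Proof of Proposition 2.1

Cases 1 and 2 are immediate.

In case 3, estimate $\alpha$ from half of the data. Let $\hat S(x)$ be the projection of $\hat\alpha^\top x$ onto the box. Divide the box into cells of side $\delta\asymp n^{-1/(s'+d)}$. Using the other half of the data, regress $D$ by least squares on polynomials in $\hat S$ of degree less than $s'$, separately in each cell.

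Since $s'+d>2$, we have $\sup_x|\hat S(x)-\alpha^\top x|=O_p(n^{-1/2})=o_p(\delta)$. Hence, with probability tending to one, every cell has probability of order $\delta^d$. Its Gram matrix of rescaled monomials has all eigenvalues of the same order. Bernstein's inequality and a union bound give the same conclusions for the empirical versions.

Condition on $\hat\alpha$ and the covariates. The fit reproduces polynomials and is bounded as an operator in the supremum norm. Its conditional bias is therefore $O(\delta^{s'})+O_p(n^{-1/2})=O_p(n^{-1/2})$.

The centred part $e$ of the fit is independent across cells. Its coefficients are sub-Gaussian with variance parameter $O\{1/(n\delta^d)\}$. As $s'>d$,
$$\|e\|_\infty^2=O_p\{\log n/(n\delta^d)\}=o_p(n^{-1/2}).$$
It follows that $p_j/\hat p_j-1=-(2j-1)e/p_j+O_p(n^{-1/2})$ uniformly. By the Cauchy–Schwarz inequality, the conditional variance of $\int\xi_ne/p_j\,dP_X$ is at most a constant times
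$$\sum_{\text{cells }C}\frac{\big(\int_{\hat S\in C}|\xi_n|\,dP_X\big)^2}{n\delta^d}=O\big(n^{-1}\|\xi_n\|^2_{L^2(P_X)}\big).\qquad\square$$

#### S.2.2 Proof of Lemma 2.1

Partition the support of $X$ into cubes of side $\delta\asymp n^{-1/(2k)}$. Let $\hat\varphi$ be the histogram. Let $\hat F_j(\cdot\mid x)$ be the empirical distribution of $Y$ among the units with $D=j$ in the cube containing $x$.

With probability tending to one, each cube contains of order $\sqrt n$ units from each arm. By the Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities, $\hat\varphi$ and $\hat F_j$ are uniformly within $O_p(n^{-1/5})$ of weighted averages of $\varphi$ and $F_j$ over the cube. For $v$ near $0$, Assumption 3 puts these averages within $O(\delta^a+|v|^\gamma)$ of the corresponding polynomials at $(v,w)$.

Taking $v=0$, we estimate $\varphi(0,\cdot)$ and $\Psi_j$ with uniform error $O_p(n^{-b_1})$ for some $b_1>0$. The estimator of $\Psi_j$ is monotone, so its zero crossing $\check q_j$ has error $O_p(n^{-b_1})$. Its difference quotient at $\check q_j$, with step $n^{-b_1/2}$, estimates $\lambda_j$ with error $O_p(n^{-ab_1/2})$.

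Next, $\hat F_j(\check q_j\mid v,w)=T_j(v,w)+O_p(n^{-b_1}+|v|^\gamma)$ uniformly. Interpolate these values at $v=tu_i$, where $t=n^{-b_1/\gamma}$ and the $u_i$ are fixed nodes that determine polynomials of degree less than $\gamma$. A coefficient of degree $i<\gamma$ then has error $O_p(t^{\gamma-i})$. This proves the first claim.

For the second claim, put $h_*=n^{-1/(2\gamma+l)}$ and take an admissible $K$ with $\int K=1$. Starting from $q=\check q_j$, perform the update
$$q^+=q-\hat\lambda_j^{-1}\,\mathbb P''\big[K_{h_*}(V)D_j\,\hat p_j(X)^{-1}\{\mathbb I(Y\le q)-\tau\}\big].$$
At each step, $\hat p$ and the average $\mathbb P''$ use two fresh subsamples of size proportional to $n$. By Chebyshev's inequality and Assumption 4, the average equals
$$\iint K_{h_*}(v)\varphi(v,w)\{F_j(q\mid v,w)-\tau\}\,dv\,dw+O_p(h_*^\gamma).$$

At $q=q_j$ the integral is $O(h_*^\gamma)$, by Assumption 3 and $\Psi_j(q_j)=0$. Its derivative in $q$ is $\lambda_j+O\{(|q-q_j|+h_*)^a\}$. Hence
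$$|q^+-q_j|=O_p(n^{-b_2}|q-q_j|+h_*^\gamma)$$
for a fixed $b_2>0$. A fixed number of steps gives $\tilde q_j$. $\square$

#### S.2.3 Proof of Theorem 2.1

Note that $h^\gamma=O(\varepsilon_n)$ and $\tilde q_j-q_j=O_p(\varepsilon_n)$. The preliminary errors are polynomially small and $r_{cn}\ge1/\log n$, so
$$\sup_w\big|\hat h_c(w)/\{hr_{cn}(w)\}-1\big|\to_p0 .$$
Dilation is continuous in $L^1$ and $L^2$. Thus, as $t'/t\to1$,
$$\int|K_{t'}-K_t|\,|v|^\gamma dv=o(t^\gamma),\qquad\|K_{t'}-K_t\|_2^2=o(t^{-l}).\tag{S.1}$$
We analyse (5) conditionally on the first half of the sample. Suppose first that $L_2>0$.

*(1) Conditional mean.* Apart from its sign, the term for arm $j$ has mean
$$\hat\lambda_j^{-1}\iint K_{\hat h_j(w)}(v)\,\varphi(x)\,\frac{p_j(x)}{\hat p_j(x)}\,\{F_j(\tilde q_j\mid x)-\hat T_j(x)\}\,dv\,dw .$$
The function $K_{\hat h_j}\{F_j(\tilde q_j\mid\cdot)-\hat T_j\}$ is independent of $\hat p$ and has $L^2$ norm $o_p(h^{-l/2})$. By Assumption 4, replacing $p_j/\hat p_j$ by one costs $o_p(\varepsilon_n)$.

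On the support of the kernel, Assumption 2 gives, uniformly,
$$F_j(\tilde q_j\mid x)-\hat T_j(x)=E_j(x)+R_j(x)+o_p(\varepsilon_n),$$
where
$$E_j(v,w)=T_j(v,w)-\hat T_j(v,w)+f_j(q_j\mid0,w)(\tilde q_j-q_j).$$
The polynomial $E_j$ has uniformly $o_p(1)$ coefficients, and $\varphi=T_2+O(|v|^\gamma)$. Therefore $\varphi E_j$ is a polynomial in $v$ of degree less than $\gamma$, up to $o_p(1)|v|^\gamma$. Also $\{\varphi(v,w)-\varphi(0,w)\}R_j=o(|v|^\gamma)$. By admissibility, the mean for arm $j$ is
$$\hat\lambda_j^{-1}\int\varphi(0,w)\Big\{E_j(0,w)\int K+\int K_{\hat h_j(w)}R_j\,dv\Big\}dw+o_p(\varepsilon_n).$$
The last term in (5) has mean exactly
$$\int\hat m(w)\Big\{\varphi(0,w)\int K+\int K_{\hat h_2(w)}R_2\,dv\Big\}dw .$$

When these means are combined, the terms $\hat T_j(0,w)$ cancel. Since $\Psi_j(q_j)=0$, the total coefficient of $\int K$ is
$$\sum_j(2j-1)\frac{\lambda_j}{\hat\lambda_j}(\tilde q_j-q_j)=\tilde q_1-\tilde q_0-\Delta+o_p(\varepsilon_n).$$
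In the terms containing $R_c$, use (S.1) to replace the estimates by their targets. The conditional mean of (5) becomes $\Delta\int K+\Lambda h^\gamma\int Kg_n+o_p(\varepsilon_n)$, where
$$g_n(u)=-\frac1{\Lambda h^\gamma}\int\Big[\sum_j\frac{2j-1}{\lambda_j}\varphi(0,w)R_j\{hr_{jn}(w)u,w\}+m(w)R_2\{hr_{2n}(w)u,w\}\Big]dw .$$
By (4),
$$|g_n(u)|\le|u|^\gamma\Lambda^{-1}\sum_c\int\beta_cr_{cn}^\gamma=\{1+o(1)\}|u|^\gamma .$$
Dividing $g_n$ by this factor $1+o(1)$ changes the mean by only $o(\varepsilon_n)$.

*(2) Centred part.* By (S.1), Lemma 2.1 and Assumptions 2 and 4, the summand in (5) is within $o_p(h^{-l/2})$ of $\psi_n$ in $L^2(P)$. The logarithms caused by $r_{2n}$ are absorbed by the polynomial rate of $\hat m$. Conditional Chebyshev's inequality lets us replace the centred summand by the centred $\psi_n$ at a cost of $o_p(\varepsilon_n)$. Averaging over the two halves gives (6).

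If $L_2=0$, the last term in (5) has bias and standard deviation $O_p(n^{-s/(2s+l)})=o_p(\varepsilon_n)$ about $(\int K)\int\hat m(w)\varphi(0,w)\,dw$. The argument then holds with the terms for $c=2$ removed from $g_n$ and $\psi_n$.

*(3) Normality.* The terms of $\psi_n$ are uncorrelated, because $E(\eta_j\mid X)=0$ and $D_0D_1=0$. Their means are bounded. A change of variables and continuity at $v=0$ give
$$h^l\operatorname{Cov}\{\psi_n(Z;K),\psi_n(Z;K')\}=\Big(\int KK'\Big)\sum_c\int\nu_cr_{cn}^{-l}+o(1).$$
Where $r_{2n}\ne r_2$, equation (3) gives $\nu_2r_2^{-l}=\mathcal V_E\beta_2r_2^\gamma/\Lambda=o(1)$. The sum is therefore $\mathcal V_E+o(1)$ by (4).

Finally, $\|\psi_n\|_\infty=O\{(\log n/h)^l\}=o\{(n/h^l)^{1/2}\}$. Lindeberg's theorem and the Cramér–Wold device complete the proof. $\square$

#### S.2.4 Proof of Corollary 2.1

Since $\sum_c\int\beta_c/\Lambda=1$, Hölder's inequality gives $\mathcal V_E\le\mathcal V_N$. Equality holds exactly when $\nu_c=\kappa\beta_c$ for all $c$ and a single constant $\kappa>0$.

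For $c=2$, this requires $\varphi(0,w)|m(w)|=\kappa L_2$ wherever $m(w)\ne0$. The function $m$ is continuous, and $\int\varphi(0,w)m(w)\,dw=0$. If $m\not\equiv0$, it therefore takes arbitrarily small nonzero values, and the requirement fails. For $c=0,1$, the proportionality is the stated condition. $\square$

#### S.2.5 A lemma on the white noise problem

**Lemma S.1.** *For every $\epsilon>0$, the following hold.*

*(a) Some prior on finitely many bounded, compactly supported members of $\mathcal G$ has Bayes risk at least $\mathcal R(\ell)-\epsilon$.*

*(b) There are admissible kernels $K^0,\dots,K^N$, with $\int K^0=1$ and $\int K^i=0$ for $i\ge1$, and a rule $\mathbb Y(K^0)+\xi$ with maximal risk at most $\mathcal R(\ell)+\epsilon$. The variable $\xi$ is bounded, and its conditional law depends only on $y_i=\mathbb Y(K^i)$, $i\ge1$. The function $(y_0,\dots,y_N)\mapsto E\{\ell(y_0+\xi)\mid y_1,\dots,y_N\}$ is Lipschitz.*

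*Proof.* We may assume $\ell\le1$. Let $\mathcal R_*\le\mathcal R(\ell)$ be the supremum of the Bayes risks of priors of the type in (a). Both claims follow if rules of the form in (b) have maximal risk arbitrarily close to $\mathcal R_*$.

*Step 1: a bounded polynomial part.* Let $\mathcal Q_B$ be the set of polynomials of degree less than $\gamma$ with coefficients in $[-B,B]$. Let $\mathcal G_B$ consist of the $g\in\mathcal G$ whose polynomial $Q$ lies in $\mathcal Q_B$. Choose a cube centred at $0$ outside which $|Q(u)|\le|u|^\gamma$ for all $Q\in\mathcal Q_B$. Divide it into small cells $C$.

Given $g\in\mathcal G_B$, define $g^\circ=Q+t_C|u|^\gamma$ on each cell, where $t_C\in[-1,1]$ is chosen so that $\int_Cg^\circ=\int_Cg$. Set $g^\circ=0$ outside the cube. Then $g^\circ$ is a bounded, compactly supported member of $\mathcal G$, and $g^\circ(0)=g(0)$.

If the cells are small enough, every $g^\circ$ is within $\epsilon$ in $L^2$ of the step function formed from its cell averages. The corresponding white noise laws are then within $\epsilon$ in total variation. For step functions, the vector $(\mathbb Y(\mathbb I_C))_C$ is sufficient. Hence every finitely supported prior on $\mathcal G_B$ has Bayes risk at most $\mathcal R_*+\epsilon$, even if only this vector is observed.

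This is a finite-dimensional Gaussian problem with the bounded parameter $(g(0),(\int_Cg)_C)$. Its risk functions are equicontinuous over all rules. The minimax theorem for a finite parameter set, applied to a fine net, gives a randomized rule $\delta_0$ with risk at most $\mathcal R_*+2\epsilon$ on $\mathcal G_B$.

Clip its value to $[-B,B]$ and round it to a fine grid. Also add a small independent Gaussian vector to its input. The risk remains at most $\mathcal R_*+3\epsilon$, and the probability of each output is now a Lipschitz function of the input.

*Step 2: removing the bound.* Let $\hat Q$ be the least squares polynomial of degree less than $\gamma$ fitted to $\mathbb Y$ on $[-1,1]^l$. Draw $\Xi$ uniformly from $\mathcal Q_B$, independently of $\mathbb Y$, and set
$$\delta=\hat Q(0)-\Xi(0)+\delta_0\Big\{\Big(\mathbb Y(\mathbb I_C)-\int_C\hat Q+\int_C\Xi\Big)_C\Big\}.$$
The statistic $\hat Q(0)$ has the form $\mathbb Y(K^0)$, where $K^0$ reproduces the value at $0$ of every polynomial of degree less than $\gamma$. Each statistic $\mathbb Y(\mathbb I_C)-\int_C\hat Q$ has the form $\mathbb Y(K^i)$, where $K^i$ annihilates those polynomials. So $\delta$ has the form required in (b).

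Take any $g\in\mathcal G$, with polynomial $Q$, and put $\Xi'=\Xi-(\hat Q-Q)$. The input of $\delta_0$ is the cell vector for the signal $\Xi'+g-Q$ and the noise $\zeta$. Moreover $\delta-g(0)=\delta_0-\Xi'(0)$.

The coefficients of $\hat Q-Q$ have first absolute moments bounded uniformly in $g$ and $B$. Given $\zeta$, the polynomial $\Xi'$ is a translate of $\Xi$ by $-(\hat Q-Q)$. Thus the laws of $(\zeta,\Xi')$ and $(\zeta,\Xi)$ differ by $O(1/B)$ in total variation. Since $\Xi+g-Q\in\mathcal G_B$, the risk of $\delta$ is at most $\mathcal R_*+3\epsilon+O(1/B)$. Take $B$ large and $\epsilon$ small. $\square$

#### S.2.6 Proof of Theorem 2.2

**Upper bound.** Apply Theorem 2.1 with $h=h_n(P)$ and the plug-in estimator $\hat h$. Let $\hat\rho_n$ be a plug-in estimator of $\rho_n$, so that $\hat\rho_n/\rho_n\to_p1$. For this bandwidth,
$$\rho_n=\Lambda h^\gamma=\{\mathcal V_E/(nh^l)\}^{1/2}.$$

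Take the kernels of Lemma S.1(b). The vector with entries $\{\hat\Delta(K^i)-\Delta\int K^i\}/\hat\rho_n$ is, in bounded Lipschitz distance, within $o(1)$ of the vector $(\mathbb Y(K^i))_i$ under the signal $g_n$. Here $g_n\in\mathcal G$ and $g_n(0)=0$.

Draw $\xi$ as in the lemma, using the inputs $\hat\Delta(K^i)/\hat\rho_n$ for $i\ge1$. Set
$$\hat\Delta^*=\hat\Delta(K^0)+\hat\rho_n\xi .$$
By the Lipschitz property, its risk is at most $\mathcal R(\ell)+\epsilon+o(1)$, uniformly over $\mathcal P$. Letting $\epsilon\to0$ slowly with $n$ proves part (1). Applying part (1) with a known score and auxiliary constant $3C_0$ gives the upper bound in part (2).

**Lower bound.** All unperturbed quantities now refer to $P_0$, and $h=h_n(P_0)$.

*Step 1: construction.* Define a law $P^\circ$ by replacing $\varphi(v,w)$ and $F_j(y\mid v,w)$, for $v\in U$, by their values at $v=0$. For $v\notin U$, multiply $\varphi$ by the constant that restores total mass one. This constant lies in $[1/2,2]$, because $\{V\in U\}$ has probability at most $1/2$ before and after the change. Keep the propensity score and unconfoundedness.

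Let $\chi_n(\cdot,G)$ be the function $t\mapsto\min\{t/G,(1-t)/(1-G)\}$ convolved with a smooth symmetric probability kernel of width $1/\log n$. For $G$ bounded away from $0$ and $1$ and for large $n$, it has these properties on $[0,1]$:

- It takes values in $[0,1]$ and vanishes at both endpoints.
- It is uniformly Lipschitz in $(t,G)$, and $\partial_t^2\chi_n=O(\log n)$.
- $\chi_n(G,G)\to1$ and $\int_0^1(\partial_t\chi_n)^2dt\to1/\{G(1-G)\}$.

Let $e_n(w)$ be $m(w)\log n$ clipped to $[-1,1]$. For each of the finitely many $g$ in Lemma S.1(a), put
$$A_c(v,w)=L_c\{hr_{cn}(w)\}^\gamma\,g\Big(\frac{v}{hr_{cn}(w)}\Big),$$
with $A_2=0$ if $L_2=0$. Define $P_g$ by modifying $P^\circ$ for $v\in U$ as follows:
$$
\begin{aligned}
F_{j,g}(y\mid v,w)&=F_j(y\mid0,w)-(2j-1)A_j(v,w)\,\chi_n\{F_j(y\mid0,w),G_j(w)\},\\
\varphi_g(v,w)&=\varphi(0,w)-e_n(w)A_2(v,w).
\end{aligned}\tag{S.2}
$$
Restore total mass outside $U$ by a factor $1+O(h^{\gamma+l})$. The conditional likelihood ratio in arm $j$ is $1-(2j-1)A_j\partial_t\chi_n=1+O(h^\gamma)$. So (S.2) defines a probability law for large $n$.

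*Step 2: membership in the model.* Since $g\in\mathcal G$, the function $A_c$ is within $L_c|v|^\gamma$ of a polynomial in $v$ of degree less than $\gamma$. Its coefficients of degree $i$ are constant multiples of $\{hr_{cn}(w)\}^{\gamma-i}$. Their Hölder norms in $w$ tend to zero, even after multiplication by $e_n$ or $\chi_n$, because a positive power of $h$ dominates every power of $\log n$.

The factors $e_n$ and $\chi_n$ do not depend on $v$ and are at most one in absolute value. Hence Assumption 3 holds with the same radii $L_c$. Assumption 2 holds with constant $3C_0$, because $A_j=O(h^\gamma)$, $h^\gamma\log n\to0$ and
$$|A_j(v,w)-A_j(0,w)|=O(h^{\gamma-a}|v|^a).$$
Assumption 1 holds with constant $3C_0$ by construction. Thus $P_g\in\mathcal N(P_0,\epsilon)$ for large $n$, and $\rho_n(P_g)/\rho_n(P_0)\to1$.

*Step 3: the target.* The perturbation changes $\Psi_j$ by $O(h^\gamma)$ uniformly, so it moves the root by $O(h^\gamma)$. At the new root, $\chi_n=1+o(1)$ and $F_j=G_j+o(1)$. Therefore
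$$q_j(P_g)-q_j=\frac1{\lambda_j}\int\big[(2j-1)\varphi(0,w)A_j(0,w)+e_n(w)A_2(0,w)\{G_j(w)-\tau\}\big]dw+o(h^\gamma).$$
Since $e_nm\to|m|$, the first identity in (4) gives
$$\Delta(P_g)-\Delta(P_0)=h^\gamma g(0)\sum_c\int\beta_cr_c^\gamma+o(h^\gamma)=\rho_n\{g(0)+o(1)\}.\tag{S.3}$$

*Step 4: the likelihood.* Write $dP_g/dP^\circ=1+S_g$ for one observation. Then $E^\circ S_g=0$ and $\|S_g\|_\infty=O(h^\gamma)$.

The scores of the covariate law and of the two outcome laws are orthogonal. Their products contribute $o(1)$ to $nE^\circ(S_gS_{g'})$, and the mass correction contributes $O(nh^{2\gamma+2l})=o(1)$. A change of variables yields
$$
nE^\circ(S_gS_{g'})=nh^{2\gamma+l}\Big(\int gg'\Big)\int\Big[\sum_{j=0}^1\frac{L_j^2\,\varphi\,p_j\,r_j^{2\gamma+l}}{G_j(1-G_j)}+\frac{L_2^2\,r_2^{2\gamma+l}}{\varphi}\Big]_{v=0}dw+o(1),
$$
where the last term is absent if $L_2=0$. The integral in $w$ is the third sum in (4), and $nh^{2\gamma+l}=\mathcal V_E/\Lambda^2$. Hence $nE^\circ(S_gS_{g'})\to\int gg'$.

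Let $\mathcal L_{n,g}$ be the likelihood ratio of the whole sample. Expanding the logarithm and applying Lindeberg's theorem gives, jointly in $g$ under $P^\circ$,
$$\mathcal L_{n,g}\stackrel{\mathcal D}{\longrightarrow}\exp\{\zeta(g)-\|g\|_2^2/2\}.\tag{S.4}$$
These limits are the likelihood ratios of the white noise model.

*Step 5: the risk.* Let $(\omega_g)$ be the prior in Lemma S.1(a). By (S.3) and the properties of $\ell$, the average risk of any estimator is at least
$$E^\circ\Big[\inf_t\sum_g\omega_g\,\mathcal L_{n,g}\,\ell\{t-g(0)\}\Big]-o(1).$$
The expression in brackets is a nonnegative continuous function of the likelihood ratios. By (S.4) and Fatou's lemma, the lower limit is at least the white noise Bayes risk. That risk can be made arbitrarily close to $\mathcal R(\ell)$. $\square$

#### S.2.7 Proof of Corollary 2.2

Here $P^\circ=P_0$. Repeat construction (S.2) with $r_{cn}\equiv1$ and with bandwidth
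$$h^N=\{\mathcal V_N/(n\Lambda^2)\}^{1/(2\gamma+l)}.$$
Steps 2 and 3 show that $P_g\in\mathcal N(P_0,\epsilon)$ and $\Delta(P_g)-\Delta(P_0)=\rho_n^N\{g(0)+o(1)\}$. Also $nE^\circ S_g^2=O(1)$, so the sample likelihood ratio has bounded second moment. The remainder in (2) is therefore still negligible under $P_g$.

Write the bandwidth of $\hat\Delta^N$ as $h=th^N$. By (S.2), the mean of $-K_h(V)(\eta_1-\eta_0+m)$ changes from zero under $P_0$ to
$$(h^N)^\gamma\Big\{\Big(\sum_c\int\beta_c\Big)\int K_tg+o(1)\Big\}=\rho_n^N\Big\{\int K_tg+o(1)\Big\}$$
under $P_g$. Its sample average has variance $(\rho_n^N)^2\{\|K_t\|_2^2+o(1)\}$. By Lindeberg's theorem, under $P_g$,
$$\{\hat\Delta^N-\Delta(P_g)\}/\rho_n^N\stackrel{\mathcal D}{\longrightarrow}\mathbb Y(K_t)-g(0).$$
The limit is the error of a particular white noise rule, so Lemma S.1(a) proves the corollary.

Taking $g(u)=|u|^\gamma\operatorname{sign}K_t(u)$ gives the asymptotic bias $\Lambda h^\gamma\int|K||u|^\gamma$, as claimed in Remark 2.1. $\square$

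#### S.2.8 Proof of Theorem 2.3

The kernel $K_h-K_h*K_H^\dagger$ annihilates polynomials of degree less than $s$. It has bounded $L^1$ norm and is supported where $|v|=O(H)$. Given $\hat m$, the added term therefore has mean $O_p(H^s)=o_p(\varepsilon_n)$ on each fold.

Moreover, $\|K_h*K_H^\dagger\|_2^2=O(H^{-l})=o(h^{-l})$ and $\int(\hat m-m)^2\to_p0$. By conditional Chebyshev's inequality, the added term equals
$$(\mathbb P_n-P)\{K_h(V)m(W)\}+o_p(\varepsilon_n).$$
This cancels the term containing $m$ in (2). What remains is $-(\mathbb P_n-P)\{K_h(V)(\eta_1-\eta_0)\}$. Its variance is $\varepsilon_n^2\{\|K\|_2^2\int(\nu_0+\nu_1)+o(1)\}$, and Lindeberg's theorem applies. $\square$
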